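# How Well Can a Client Know the Global Gradient for Free? Minimax Rates for Perturbed Decentralized SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

The decentralized algorithm GFlat steers its sharpness-aware perturbations with an estimate of the global gradient that costs no communication. We determine how accurate any such estimate can be. We consider decentralized SGD with step size $\eta$ on a fixed, connected, symmetric gossip matrix with self-loops, nonzero weights at least $w$, and $n\ge2/w$ clients. Minibatch losses are $L$-smooth, local gradients are bounded by $G$, the noise level is $\sigma\le G$, and perturbations have radius at most $\eta G/8$. With $v=\eta LG$, the smallest long-run root-mean-square error that can be guaranteed at every client is, up to factors depending only on $w$,

$$\min\Big\{G,\ \ \kappa_1v+(\kappa_2\sigma)^{2/5}v^{3/5}+(\sigma^2v/n)^{1/3}\Big\}.$$

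Here $\kappa_p$ is the largest $\ell_p$ norm of a row of the graph's Green function. The lower bound allows nonlinear estimators, unlimited memory, and clients that encode messages in their perturbations. Two cascaded momentum buffers attain the rate whenever it is below $G$, while one buffer can lose a polynomial factor. We also show that, in the worst case and under the parameter schedule of GFlat's convergence theory, no estimator's angular error tends to zero.

## 1 Introduction

In decentralized learning, clients train a common model by alternating local gradient steps with averaging among neighbors (Lian et al., 2017). No client sees the gradient of the global loss. When the data are heterogeneous, a client's own gradient can be a poor substitute for it.

This matters for Sharpness-Aware Minimization (SAM; Foret et al., 2021), which perturbs the model along the gradient of the loss that it aims to flatten. To aim at the global loss, Choudhary, Aketi and Roy propose GFlat, which reads the global direction off the difference between a client's last two models. We refer to their article as *the GFlat paper*. Its Lemma 5 bounds the mean squared distance between this difference and $\eta$ times the global gradient by $O(1/T)$, for $\eta$ of order $T^{-1/2}$. Both vectors already have size $O(\eta)$, so the lemma says only that the gradient estimate has error $O(1)$. It leaves open how much a client can learn from the models it receives anyway.

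In this work, we answer that question with matching upper and lower bounds. Two obstructions arise from gossip. Heterogeneous clients can move the global gradient while leaving a neighborhood exactly undisturbed. In addition, the noise of nearby clients can imitate a signal from the whole network.

Our contributions are as follows:

- We find the minimax error on every graph satisfying Assumption 3, for smooth losses, $\sigma\le G$, radius at most $\eta G/8$, and long horizons (Theorem 1). It contains the full mixing time even without noise. It also contains a term of order at least $\sigma^{2/5}v^{3/5}$, however many clients there are.
- In the same setting, we give an optimal estimator with two buffers. GFlat's difference has worst-case error $\Omega(\sigma)$, and a single momentum buffer has worst-case error $\Omega(\min\{G,\sqrt{\sigma v}\})$ (Proposition 2).
- For a fixed graph, step size proportional to $T^{-1/2}$ and radius $o(T^{-1/4})$, we prove that guaranteeing a small angular error $\epsilon$ worsens the $1/\sqrt{nT}$ stationarity bound by a factor $\Omega(\epsilon^{-3/2})$ (Theorem 3).

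## 2 Related Work

### 2.1 Global Information in Decentralized Learning

Quasi-Global Momentum (Lin et al., 2021) introduced a moving average of model differences as a proxy for the global direction. FedLESAM (Fan et al., 2024) uses model differences as SAM perturbations in federated learning. GFlat combines them with the local perturbations of SADDLe (Choudhary et al., 2025). RelaySum (Vogels et al., 2021) instead changes the communication and relays sums along a tree.

Vogels et al. (2022) describe the variance of decentralized iterates through an effective number of neighbors. Their analysis concerns the iterates themselves. To our knowledge, no earlier work determines the best error among all estimators computed from those iterates.

### 2.2 Tracking Averages over Networks

Model differences obey the recursion of dynamic average consensus, for which upper bounds in terms of input drift and connectivity are known (Zhu & Martínez, 2010; Kia et al., 2019). For *static* inputs, a node can accelerate gossip by filtering its own history (Kokiopoulou & Frossard, 2009), or even recover the average in finite time (Sundaram & Hadjicostis, 2007). Theorem 1 shows that, in our setting, this acceleration is lost for worst-case gradients along a training run.

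Our proofs build on several known ideas. The noiseless construction is a quantitative form of the zero-dynamics attacks of Pasqualetti et al. (2012). Absorbing a disturbance into Gaussian noise step by step also underlies privacy amplification by iteration (Feldman et al., 2018). The term $(\sigma^2v/n)^{1/3}$ is the classical rate for estimating a Lipschitz signal (Tsybakov, 2009); see Khodadadian (2026) for a recent centralized tracking bound. Repeated exponential smoothing is classical (Brown, 1963), and Lemma 4 is essentially due to Aldous (1982). The new parts are the tight graph-dependent terms and the masking argument of Lemma 8.

## 3 Background

There are $n$ clients with losses $f_j$, and $f=\frac1n\sum_jf_j$. The mixing matrix is $W=[w_{ij}]$, and $\mathcal N(i)=\{j:w_{ij}>0\}$. Starting from $x_j^0=0$, perturbed decentralized SGD runs

$$\tilde g_j^t=\nabla f_j(x_j^t+\xi_j^t;\mathcal B_j^t),\qquad y_j^t=x_j^t-\eta\tilde g_j^t,\qquad x_i^{t+1}=\sum_jw_{ij}y_j^t. \tag{1}$$

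Here $\mathcal B_j^t$ is a minibatch, $\|\xi_j^t\|\le\rho$, and $y_j^t$ is the only message sent. Let $d_i^t=x_i^{t-1}-x_i^t$, with $d_i^0=0$. GFlat takes $\xi_i^t/\rho$ to be a convex combination of $d_i^t/\|d_i^t\|$ and the normalized minibatch gradient. As in the proof of its Lemma 5, the quantity to be estimated is

$$\bar g^t=\frac1n\sum_j\nabla f_j(x_j^t).$$

Bars denote averages over clients. Write $J=\frac1n\mathbf 1\mathbf 1^\top$ and $\Lambda=I-W$. The Green function and its row norms are

$$Z=\sum_{k\ge0}(W^k-J)=\Lambda^+,\qquad \kappa_p=\max_i\|Ze_i\|_p .$$

## 4 Methodology

We allow each client more information than GFlat uses. The *view* of client $i$ at round $t$ consists of:

- a shared random seed;
- all messages $y_j^s$ with $j\in\mathcal N(i)$ and $s<t$;
- for every $s\le t$, the fields $\nabla f_i(\cdot)$ and $\nabla f_i(\cdot\,;\mathcal B_i^s)$ on the whole ball of radius $\rho$ around $x_i^s$.

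A *rule* maps each view measurably to a perturbation $\xi_i^t$ and an estimate $h_i^t$. It may depend on $i$, $W$, the horizon $T$ and all constants of the problem. In any fixed dimension, the minimax error is

$$\mathcal E_T=\inf_{\text{rules}}\ \sup_{\text{instances}}\ \max_i\Big(\frac1T\sum_{t<T}\mathbb E\|h_i^t-\bar g^t\|^2\Big)^{1/2},$$

where instances range over the losses and minibatch laws allowed in Section 5. Our upper bound uses the following estimator, with any choice of perturbations.

> **Algorithm 1** Two-buffer estimate of the global gradient
>
> **Input:** memory $\tau\ge1$, $\beta=1-1/\tau$, and $m_i^0=h_i^0=0$.
>
> For $t=1,2,\dots$, alongside (1), each client $i$ computes:
>
> 1. $m_i^t=\beta m_i^{t-1}+(1-\beta)\,d_i^t/\eta$
> 2. $h_i^t=\beta h_i^{t-1}+(1-\beta)\,m_i^t$

The first buffer gives weight $1/\tau$ to the newest noise, which has been averaged over only one neighborhood. The second buffer lowers this weight to $1/\tau^2$, so noise spreads through the graph before it counts.

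## 5 Minimax Rate Analysis

**Assumption 1** *Smoothness.* Every minibatch loss is $L$-smooth. Each $f_j$ is bounded below, and $\|\nabla f_j\|\le G$.

**Assumption 2** *Noise.* Minibatches are independent across clients and rounds. Their gradients are unbiased and have variance at most $\sigma^2$.

**Assumption 3** *Mixing Matrix.* $W$ is symmetric and stochastic, its graph is connected, and its diagonal is positive. Its nonzero entries are at least $w$, and $n\ge2/w$.

Assumption 2 is the usual variance bound. The GFlat paper bounds the variance of normalized gradients instead, which does not control the size of the noise. Below, the positive constants $c,C$ and those hidden in $\asymp$ depend only on $w$. All proofs are in Appendix A.

**Theorem 1** *Under Assumptions 1–3, let $\sigma\le G$, $\rho\le\eta G/8$ and $v=\eta LG$. For all sufficiently large $T$,*

$$\mathcal E_T\asymp\min\Big\{G,\ \ \kappa_1v+(\kappa_2\sigma)^{2/5}v^{3/5}+\Big(\frac{\sigma^2v}{n}\Big)^{1/3}\Big\}.\tag{2}$$

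*The rate is attained by $h=0$ when the minimum equals $G$, and by Algorithm 1 with a suitable $\tau$ otherwise.*

**Remark 1.** The norm $\kappa_1$ is equivalent to the mixing time (Lemma 4). Also $\kappa_2\ge\frac12\|(I-J)e_i\|_2\ge\frac13$. Hence, for fixed $w$, no choice of graph or number of clients brings the error below $c\min\{G,\sigma^{2/5}v^{3/5}\}$.

**Remark 2.** The hard instances need little heterogeneity. In them, $\|\nabla f_j-\nabla f\|$ is at most a constant times the rate (2).

The next result covers the estimators in current use, when they are run on (1). The case $\tau=1$ is GFlat's $d_i^t/\eta$.

**Proposition 2** *In the setting of Theorem 1, fix $\tau\ge1$. For any perturbations and all sufficiently large $T$, the single buffer $m_i^t$ has worst-case error at least*

$$c\big(\sigma/\tau+\min\{G,v\tau\}\big)\ \ge\ c\min\{G,\sqrt{\sigma v}\}.$$

Theorem 1 of the GFlat paper involves the distance $\epsilon$ between the estimated and true *unit* directions. We next bound this distance from below, even on average over clients and rounds. This result does not assume $\sigma\le G$ or $\rho\le\eta G/8$.

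**Theorem 3** *Fix $W$ satisfying Assumption 3, and fix $L,\sigma,\Delta,\alpha>0$. Let $\eta=\alpha\sqrt{n\Delta/(L\sigma^2T)}$ and $\rho=o(T^{-1/4})$. For all sufficiently large $T$ and every rule that outputs unit vectors $\hat h_i^t$, there is a two-dimensional instance, satisfying Assumptions 1–2 and $f(0)-\inf f\le\Delta$, on which both*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x^t)\|^2\ge\frac1{6\alpha}\sqrt{\frac{L\Delta\sigma^2}{nT}}$$

*and*

$$\frac1{nT}\sum_{i}\sum_{t<T}\mathbb E\left\|\hat h_i^t-\frac{\nabla f(x_i^t)}{\|\nabla f(x_i^t)\|}\right\|^2\ge c\min\{1,\alpha\}^{4/3}.$$

**Remark 3.** This covers the schedule $\eta\propto\sqrt{n/T}$, $\rho\propto1/\sqrt T$ in Corollary 2 of the GFlat paper. Guaranteeing a sufficiently small root-mean-square angular error $\epsilon$ forces $\alpha\le C\epsilon^{3/2}$. The first inequality then gives a slowdown of order $\epsilon^{-3/2}$.

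## 6 Comparison Across Topologies

Table 1 evaluates (2) on the ring and square torus with uniform weights, and on bounded-degree expanders with a fixed spectral gap. The mixing times are standard. On the ring and torus, $\kappa_2^2=\frac1n\sum\mu^{-2}$, summed over the nonzero eigenvalues $\mu$ of $\Lambda$.

For comparison, the last column allows one additional vector per edge, direction and round. This achieves error $O(Dv+S)$, where $D$ is the diameter and $S=(\sigma^2v/n)^{1/3}$ (Appendix A.7).

*Table 1: Orders of magnitude in the setting of Theorem 1. All errors are capped at $G$.*

| Topology | $\kappa_1$ | $\kappa_2$ | Minimax error for free | Achievable with one more vector |
|---|---|---|---|---|
| Ring | $n^2$ | $n^{3/2}$ | $n^2v+S$ | $nv+S$ |
| Torus | $n$ | $n^{1/2}$ | $nv+S$ | $\sqrt n\,v+S$ |
| Expander | $\log n$ | $1$ | $v\log n+\sigma^{2/5}v^{3/5}+S$ | $v\log n+S$ |

On the ring and torus, the middle term of (2) is of order $(\kappa_1v)^{2/5}S^{3/5}$, so the other two terms absorb it. On expanders it dominates when $n\ge(\sigma/v)^{4/5}$ and $\log n\le(\sigma/v)^{2/5}$. In that range a single buffer loses a factor of order at least $(\sigma/v)^{1/10}$.

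## 7 Limitations and Future Work

Our results concern the global direction on which GFlat relies. They do not bound the curvature or test error of the final model. They apply to methods that act through the perturbation in (1), and they do not cover changes to the descent step or to the messages.

The mixing-time term is proved only for $\rho\le\eta G/8$, although the noise argument tolerates larger radii. Whether large perturbations can carry enough information to beat the mixing time is open. The exact rate for $\sigma\gg G$ and the sharp dependence on $w$ are also open.

## 8 Conclusion

Under the conditions of Theorem 1, two norms of the Green function determine how well model exchanges reveal the global gradient. GFlat's estimate can be improved to this limit with two buffers and no added communication. In the worst case, further local computation, memory or signaling through perturbations gains only a constant factor.

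## A Theoretical Analysis

### A.1 Preliminaries

For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. Assumption 3 gives $w\le\frac12$, $n\ge4$ and $|\mathcal N(i)|\le1/w\le n/2$. By Gershgorin's theorem, the eigenvalues of $W$ are at least $2w-1$. Since $\|Z\|_2\le\|Z\|_\infty=\kappa_1$, every eigenvalue $\lambda\ne1$ satisfies

$$1-\lambda\ge1/\kappa_1,\qquad 1-|\lambda|\ge w(1-\lambda).\tag{3}$$

In particular, $\kappa_1\ge\frac12$. Let $t_{\rm mix}=\min\{t\ge1:\|W^t-J\|_\infty\le\frac12\}$. Submultiplicativity gives

$$\|W^k-J\|_\infty\le2^{1-\lfloor k/t_{\rm mix}\rfloor},\qquad\kappa_1\le\sum_{k\ge0}\|W^k-J\|_\infty\le4t_{\rm mix}.\tag{4}$$

**Lemma 4** *We have $t_{\rm mix}\le C\kappa_1$ and $\log n\le Ct_{\rm mix}$.*

*Proof:* We follow Aldous's argument. Fix $i$, and put $m=\lceil32\kappa_1\rceil$, $p_s=W^se_i$ and $\mu=\frac1m\sum_{s<m}p_s$. The vector $\mu-\mathbf 1/n=\frac1m(I-W^m)Ze_i$ has $\ell_1$ norm at most $1/16$. Hence the set $F=\{j:\mu_j>2/n\}$ has $\mu(F)\le1/16$.

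Let $r_s$ equal $p_s/m$ off $F$ and zero on $F$. Then $r=\sum_{s<m}r_s$ satisfies $\|r\|_2^2\le2/n$. The vector $\nu_u=\sum_{s<m}W^{m+u-s}r_s$ is within $1/16$ of $p_{m+u}$ in $\ell_1$. By symmetry and nonnegativity,

$$\sum_{u<m}\|\nu_u\|_2^2=\sum_{s,s',u<m}r_s^\top W^{2m+2u-s-s'}r_{s'}\le\sum_{k<4m}r^\top W^kr\le\frac{8m}n.$$

Choose $u<m$ with $\|\nu_u\|_2\le\sqrt{8/n}$, and let $k=\lceil3\kappa_1/w\rceil$. By (3),

$$\|(W^k-J)p_{m+u}\|_1\le\tfrac18+\sqrt8\,e^{-3}<\tfrac12.$$

The distance to uniform does not increase with time, so $t_{\rm mix}\le2m+k$.

Finally, $p_{t_{\rm mix}}$ has at least $3n/4$ and at most $w^{-t_{\rm mix}}$ nonzero entries. This proves the second claim. ∎

**Cut-off.** Our hard instances depend on one coordinate. Each minibatch derivative has the form $g(x)+\zeta$, where $\zeta$ is centered noise and $g$ is $L$-Lipschitz with values in $[-G,0]$. To make the losses bounded below, we replace $g$ by

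$$\max\big\{g(x),\ \min\{0,\,L(x-X)-G\}\big\},\qquad X=2\eta GT.$$

This preserves the range and the Lipschitz bound, and it does not increase the difference between two such functions. It changes nothing for $x\le X$, and it gives

$$f(0)-\inf f\le G(X+G/L).\tag{5}$$

### A.2 Analysis of Algorithm 1

Define $\Sigma(\tau)=\sigma/\sqrt{n\tau}+\sigma\kappa_2/\tau^{3/2}$, and write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$.

**Lemma 5** *In the setting of Theorem 1, let $\eta L\le2$ and $\tau\ge t_{\rm mix}$. For any perturbations and all $i,t$, Algorithm 1 satisfies*

$$\|h_i^t-\bar g^t\|_{L^2}\le C\Big(v\tau+\Sigma(\tau)+\frac{G\tau}{\tau+t}\Big).$$

*Proof:* We use generating series in a delay variable $q$. Let $B(q)=(1-\beta)/(1-\beta q)$, so that $(1-q)B=(1-qB)/\tau$. Recursion (1) gives $d/\eta=(1-q)\sum_{k\ge1}W^kq^k\,\tilde g$. Therefore $h=K\tilde g$, where

$$K(q)=\sum_sK_sq^s=qB^2J+\frac{B-qB^2}{\tau}\sum_{k\ge1}(W^k-J)q^k.\tag{6}$$

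The norm $|K|_*=\sum_s(1+s/\tau)\|K_s\|_\infty$ is submultiplicative. We have $|q|_*,|B|_*\le2$, and by (4) the last sum in (6) has norm at most $12t_{\rm mix}$. Thus $|K|_*\le8+10\cdot12=128$. Also $\sum_sK_s=J$.

Write $\tilde g_j^s=g_j^s+\zeta_j^s+r_j^s$, where $g_j^s=\nabla f_j(x_j^s)$ and $\zeta_j^s=\nabla f_j(x_j^s;\mathcal B_j^s)-g_j^s$. The $\zeta_j^s$ are pairwise uncorrelated, and $\|r_j^s\|\le L\rho\le v/8$. We have

$$h^t-Jg^t=\sum_{s\le t}K_s\zeta^{t-s}+\sum_{s\le t}K_s(g^{t-s}-g^t+r^{t-s})-\sum_{s>t}K_sg^t.\tag{7}$$

*First sum.* The coefficients of $B$ and of $B^2$ are probability vectors with entries at most $1/\tau$. Their squared $\ell_2$ norms are therefore at most $1/\tau$. For $|q|=1$ and an eigenvalue $\lambda\ne1$, (3) gives $|\lambda q/(1-\lambda q)|\le1/(w(1-\lambda))$. By Parseval's identity,

$$\sum_s\|K_se_i\|_2^2\le\frac1{n\tau}+\frac{4\kappa_2^2}{w^2\tau^3}.$$

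So the first sum contributes at most $C\Sigma(\tau)$.

*Second sum.* We have $\|\tilde g_j^s\|_{L^2}\le3G$. Hence the mean model moves by at most $3\eta G$ per round in $L^2$. By (4), each model is within $12\eta Gt_{\rm mix}$ of the mean. It follows that $\|g_j^{t-s}-g_j^t\|_{L^2}\le3v(s+8t_{\rm mix})$, and the second sum contributes at most $25v\tau|K|_*$.

*Third sum.* This contributes at most $G|K|_*\tau/(\tau+t)$. ∎

### A.3 The Heterogeneity Obstruction

**Lemma 6** *Let $\rho\le\eta G/8$ and $\tau\ge1$. Let $\phi\in[0,1]^n$ satisfy $\|\Lambda\phi\|_\infty\le1/\tau$. Put $A=\min\{G,v\tau\}/16$ and $\chi_t=\theta A\tau\sin(t/\tau)$. There are two noiseless instances, indexed by $\theta=\pm1$, on which every rule produces*

$$\bar g^t=-G/2-(\chi_{t+1}-\chi_t)\bar\phi\qquad(t<T).$$

*If $\phi=0$ on $\mathcal N(i)$, client $i$ has the same view in both instances. For large $T$, its root-mean-square error is then at least $A\bar\phi/2$ on one of them.*

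*Proof:* We prescribe the trajectory

$$x_j^t=\eta\big(Gt/2+\chi_t(W\phi)_j\big),\qquad y_j^t=\eta\big(G(t+1)/2+\chi_{t+1}\phi_j\big).$$

It solves (1) if $\tilde g_j^t$ equals

$$a_j^t=-G/2-(\chi_{t+1}-\chi_t)\phi_j-\chi_t(\Lambda\phi)_j.$$

The sequence $\chi$ and its first and second differences are bounded by $A\tau$, $A$ and $A/\tau$, respectively. Therefore

$$|a_j^t+G/2|\le2A,\qquad|a_j^{t+1}-a_j^t|\le2A/\tau\le v/8,\qquad x_j^{t+1}-x_j^t\ge3\eta G/8.$$

For each $j$, the intervals $[x_j^t-\rho,x_j^t+\rho]$ are thus separated by at least $\eta G/8$. Set $f_j'=a_j^t$ on the $t$-th interval, interpolate linearly between intervals, and extend by a constant to the left. This function is $L$-Lipschitz, and the cut-off does not affect the intervals with $t<T$.

No perturbation can change a gradient, so by induction every rule follows the prescribed trajectory. Averaging $a_j^t$ over $j$ gives the formula for $\bar g^t$.

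If $\phi=0$ on $\mathcal N(i)$, then $x_i^t$, $a_i^t$ and all messages received by $i$ are independent of $\theta$. The squared error averaged over $\theta$ is therefore at least

$$\bar\phi^2(\chi_{t+1}-\chi_t)^2=\bar\phi^2A^2\Big(2\tau\sin\frac1{2\tau}\Big)^2\cos^2\frac{t+1/2}\tau.$$

For large $T$, its time average exceeds $\bar\phi^2A^2/4$. ∎

**Lemma 7** *There are a client $i$, a number $\tau\ge\max\{1,w\kappa_1/3\}$ and a vector $\phi$ as in Lemma 6, such that $\phi=0$ on $\mathcal N(i)$ and $\bar\phi\ge1/4$.*

*Proof:* If $\kappa_1<3/w$, take any $i$, $\tau=1$, and $\phi=\frac12$ off $\mathcal N(i)$.

Otherwise, choose $i$ and a sign vector $a$ with $(Za)_i=\kappa_1$. Put $u=\kappa_1\mathbf 1-Za$. Then $0\le u\le2\kappa_1$, $u_i=0$, $\bar u=\kappa_1$ and $\|\Lambda u\|_\infty\le2$. The last bound, at coordinate $i$, gives $\sum_{j\in\mathcal N(i)}u_j\le2/w$.

Let $u'$ be $u$ with its entries on $\mathcal N(i)$ set to zero. Then $\|\Lambda u'\|_\infty\le2+4/w\le5/w$ and $\bar u'\ge\kappa_1-1$. Take $\phi=u'/(2\kappa_1)$ and $\tau=2w\kappa_1/5$. ∎

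### A.4 The Noise Obstruction

Fix an integer $\tau\ge t_{\rm mix}$, numbers $A,\sigma_0>0$, and a set $U$ of at most $n/2$ clients. Let $\ell=\eta G\tau$. Draw independent uniform signs $(\theta_z)_{z\in\mathbb Z}$, and let $b$ interpolate the values $b(z\ell)=A\theta_z$ linearly. Before the cut-off, the minibatch derivative of client $j$ is

$$-G/2+2\gamma\,b(x)\,\mathbf 1[j\notin U]+\zeta,\qquad\gamma\sim{\rm Bernoulli}(1/2),\quad\zeta\sim N(0,\sigma_0^2).\tag{8}$$

The variables $\gamma$ and $\zeta$ are drawn independently for each client and round. Given the signs, the variance is at most $\sigma_0^2+A^2$.

A client is *silent* in a round if it lies in $U$ or has $\gamma=0$. Any other client may use its perturbation to reshape its own noise and encode a message. We therefore hide the signal using only the noise of silent clients. The cost is measured by

$${\rm Cap}_\tau(i)=\min\big\{\|\psi\|_2^2+\tau^2\|\Lambda\psi\|_2^2:\ \psi\le1,\ \psi=1\text{ on }\mathcal N(i)\big\}\in[1,n].$$

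**Lemma 8 (Masking)** *Run any rule on (8). Let $\mathcal N(i)\subseteq U$ and $t=t_0+8\tau$. Condition on the signs, the seed, and all minibatches before round $t_0$. Let $P$ be the law of client $i$'s view at round $t$. Let $P_0$ be its law when $b$ is replaced by zero from round $t_0$ on. Then*

$${\rm KL}(P\,\|\,P_0)\le16640\,A^2\tau\,{\rm Cap}_\tau(i)/\sigma_0^2.$$

*Proof:* Number the rounds $t_0,\dots,t-1$ by $k=1,\dots,8\tau$. Write the vector of gradients in round $k$ as $-G/2+b^k+\zeta^k$. Then $|b_j^k|\le2A$, and $b_j^k=0$ at silent clients. Let $\psi$ attain the capacity, and put $\phi=\mathbf 1-\psi\ge0$.

*Coupling.* Set $r^0=0$ and

$$r^k=Wr^{k-1}+b^k-u^k.$$

At a silent client, choose $u_j^k$ so that $r_j^k$ is the projection of $(Wr^{k-1})_j$ onto $[-2Ak\phi_j,\,2Ak\phi_j]$. At the other clients, set $u_j^k=0$.

The shifted messages $y^k+\eta r^k$ obey (1), started from $x^{t_0}$, with $b=0$ and with noise $\zeta^k+u^k$. On $\mathcal N(i)$ we have $r^k=0$, and hence also $u_i^k=0$. Thus client $i$'s actual view equals its view in the system with $b=0$ driven by $\zeta^k+u^k$. Its own noise at round $t$ is independent and has the same law in both systems.

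The shift $u^k$ is determined by the past and the current coins $\gamma$, so it is independent of $\zeta^k$. Data processing, the chain rule and convexity of relative entropy give

$${\rm KL}(P\,\|\,P_0)\le\frac1{2\sigma_0^2}\sum_k\mathbb E\|u^k\|_2^2.\tag{9}$$

*Size of the shift.* Define, entrywise,

$$o^k=(|r^k|-2Ak\phi)_+,\qquad\omega^k=Wo^{k-1}+2A\big(|\psi|+8\tau|\Lambda\psi|\big).$$

Since $(k-1)W\phi+\mathbf 1-k\phi=\psi+(k-1)\Lambda\psi$, we have

$$|Wr^{k-1}|+2A\mathbf 1-2Ak\phi\le\omega^k.$$

Consequently $|u_j^k|\le\omega_j^k$ and $o_j^k\le\omega_j^k\,\mathbf 1[j\text{ is not silent}]$. The current coins are independent of $\omega^k$, so $\mathbb E\|o^k\|_2^2\le\frac12\mathbb E\|\omega^k\|_2^2$.

Put $M=2A(\|\psi\|_2+8\tau\|\Lambda\psi\|_2)$. Then $\|\omega^1\|_2\le M$ and $\|\omega^k\|_{L^2}\le2^{-1/2}\|\omega^{k-1}\|_{L^2}+M$. Hence $\|u^k\|_{L^2}\le4M$. By Cauchy–Schwarz, $M^2\le260A^2{\rm Cap}_\tau(i)$. Substituting into (9) proves the lemma. ∎

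**Lemma 9** *There is an absolute constant $c_0\in(0,10^{-3}]$ with the following property. Suppose that $\mathcal N(i)\subseteq U$ and*

- *(a) $\rho\le\ell/8$ and $A\le c_0\min\{G,v\tau\}$;*
- *(b) $\sigma_0^2\big(\tau/n+t_{\rm mix}\log(n\tau)\big)\le c_0G^2\tau^2$;*
- *(c) $A^2\tau\,{\rm Cap}_\tau(i)\le c_0\sigma_0^2$.*

*Then (8), after the cut-off, satisfies Assumption 1 and has variance at most $2\sigma_0^2$. For every rule and every $8\tau\le t<T$, with probability at least $1/4$ over the signs and the run, $h_i^t$ is at distance at least $A/8$ from both $\bar g^t$ and $f'(x_i^t)$.*

*Proof:* Condition (a) gives $4A/\ell\le L$ and $2A\le G/2$. Condition (c) gives $A\le\sigma_0$. This proves the first claim.

For the second, we work without the cut-off and check that it is not reached. Put $t_0=t-8\tau$ and $p=\bar x^{t_0}+4\ell$.

*Step 1: the models move predictably.* Let $k_s=|s-t_0|+4\tau$. Unrolling (1) and using (4) gives

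$$\big|x_j^s-\bar x^{t_0}-\eta G(s-t_0)/2\big|\le\eta\big(2Ak_s+|S_s|+|V_j^s|\big).\tag{10}$$

Here $S_s$ is the sum of the mean noises $\bar\zeta$ over the $|s-t_0|$ rounds between $s$ and $t_0$, and $V^s=\sum_{k=1}^s(W^k-J)\zeta^{s-k}$. The entries of $W^k-J$ lie in $[-1,1]$. By (4), each $V_j^s$ is therefore a centered Gaussian with variance at most $4\sigma_0^2t_{\rm mix}$.

Let $a=G/1000$. Let $\mathcal G$ be the event that $|S_s|,|V_j^s|\le ak_s$ for all $j$ and all $s\le t$. We apply the exponential maximal inequality to the two random walks $S$, and a union bound to $V$:

$$\Pr(\mathcal G^c)\le4e^{-8a^2n\tau/\sigma_0^2}+4n\sum_{k\ge4\tau}e^{-a^2k^2/(8\sigma_0^2t_{\rm mix})}.$$

Put $H=1/(8\cdot10^6c_0)$. By (b), the right side is at most $4e^{-H}+4n\tau\sum_{r\ge4}(n\tau)^{-Hr^2}$. For small $c_0$ this is at most $1/8$.

On $\mathcal G$, the right side of (10) is at most $\eta Gk_s/250$. Hence, for all $j$,

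$$x_j^s\le\bar x^{t_0}+2\ell\quad(s\le t_0),\qquad|x_j^t-p|\le\ell/16.\tag{11}$$

Comparing (10) with its case $s=0$ also gives $x_j^s+\rho\le X$ for $s\le t$. So the cut-off is not reached on $\mathcal G$.

*Step 2: one relevant sign is still unknown.* Let $E_z$ be the event that the first part of (11) holds and that $z$ is the integer nearest to $p/\ell$, with ties rounded down. These events are disjoint and cover $\mathcal G$.

On $E_z$, the sign $\theta_z$ affects $b$ only to the right of $\bar x^{t_0}+\frac52\ell$. No client has seen this region by round $t_0$. Flipping $\theta_z$ therefore preserves both the run up to that round and the event $E_z$.

Condition on the seed, the other signs, and the minibatches before $t_0$, with values for which $E_z$ holds. Then $\theta_z$ is uniform, and its two values have the same reference law $P_0$. By Lemma 8, (c) and Pinsker's inequality, the two laws of client $i$'s view are within total variation $1/8$ when $c_0$ is small.

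Flipping $\theta_z$ changes $b(p)$ by at least $A$. It therefore changes $f'(p)=-G/2+(1-|U|/n)b(p)$ by at least $A/2$. Thus the conditional probability that $|h_i^t-f'(p)|<A/4$ is at most $9/16$.

*Step 3: conclusion.* With probability at least $\frac78-\frac9{16}>\frac14$, both $\mathcal G$ and $|h_i^t-f'(p)|\ge A/4$ hold. Each $f_j'$ is $2A/\ell$-Lipschitz. By (11), both targets are within $A/8$ of $f'(p)$. ∎

**Lemma 10** *For every $\tau\ge t_{\rm mix}$, some client $i$ satisfies $\tau\,{\rm Cap}_\tau(i)\,\Sigma(\tau)^2\le C\sigma^2$.*

*Proof:* Let $R=(I+\tau^2\Lambda^2)^{-1}$ and $Q(\psi)=\psi^\top R^{-1}\psi$. Choose $i$ to maximize $R_{ii}$. By (3) and (4), the nonzero eigenvalues of $\Lambda$ are at least $1/(4\tau)$. Thus $R\succeq J+Z^2/(17\tau^2)$, and

$$R_{ii}\ge\frac1n+\frac{\kappa_2^2}{17\tau^2},\qquad\text{so}\qquad\tau\Sigma(\tau)^2\le34\sigma^2R_{ii}.$$

Since $R$ is positive definite, $\psi=Re_i/R_{ii}$ satisfies $\psi\le1$, $\psi_i=1$ and $Q(\psi)=1/R_{ii}$. Let $u$ equal $\mathbf 1-\psi$ on $\mathcal N(i)$ and zero elsewhere. Then

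$$w\|u\|_1\le(\Lambda\psi)_i\le Q(\psi)^{1/2}/\tau,\qquad Q(u)\le(1+4\tau^2)\|u\|_2^2\le5Q(\psi)/w^2.$$

The vector $\psi+u$ is feasible for the capacity, so ${\rm Cap}_\tau(i)\le C/R_{ii}$. ∎

### A.5 Proofs of Theorem 1 and Proposition 2

*Proof of Theorem 1:* Put

$$\tau_0=\max\big\{(\kappa_2\sigma/v)^{2/5},\ (\sigma^2/(nv^2))^{1/3}\big\},\qquad\tau_*=\max\{t_{\rm mix},\tau_0\}.$$

By (4) and Lemma 4, the right side of (2) is equivalent to $\min\{G,v\tau_*\}$.

*Upper bound.* The estimate $h=0$ has error at most $G$. If the minimum in (2) is below $G$, then $\eta L<1/\kappa_1\le2$. Apply Lemma 5 with $\tau=\tau_*$, for which $\Sigma(\tau)\le2v\tau$. The square of the last term in that lemma has time average $O(G^2\tau/T)$, which is negligible for large $T$.

*Lower bound.* Lemmas 6 and 7 give $\mathcal E_T\ge c\min\{G,v\kappa_1\}$. This suffices if $\tau_0<t_{\rm mix}$.

Otherwise, let $\tau=\lfloor\tau_0\rfloor\ge t_{\rm mix}$. Since $\kappa_2\le\kappa_1\le4\tau$, we have

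$$v\tau\le\Sigma(\tau)\le5\sigma\le5G.$$

Take $i$ from Lemma 10, and set $U=\mathcal N(i)$, $\sigma_0=c_1\sigma$ and $A=c_2v\tau$. Lemma 4 gives $\tau/n+t_{\rm mix}\log(n\tau)\le C\tau^2$, so (b) holds for a small $c_1\le\frac12$. Conditions (a) and (c) then hold for a small $c_2$.

For $T\ge16\tau$, Lemma 9 shows that the time-averaged mean squared error, averaged also over the signs, is at least $A^2/512$. Some choice of signs attains this bound. ∎

*Proof of Proposition 2:* First take $f_j\equiv0$ with additive Gaussian noise of variance $\sigma^2$. For $t\ge1$, the buffer $m_i^t$ contains the independent summand $\tau^{-1}\sum_jw_{ij}\zeta_j^{t-1}$. Its variance is at least $w\sigma^2/\tau^2$.

Next use Lemma 6 with $\phi=\mathbf 1$. Then $d_i^t/\eta=\bar g^{t-1}$, so the error is obtained from $\bar g$ by the filter $1-qB=(1-q)/(1-\beta q)$. The sequence $\bar g$ is a constant plus a sinusoid of frequency $1/\tau$ and amplitude at least $0.95A$. At this frequency, the modulus of the filter is at least

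$$\frac{|1-q|}{|1-q|+1/\tau}\ge0.48.$$

Transients decay, so the error is at least $c\min\{G,v\tau\}$ for large $T$. Taking the worse of the two instances proves the first bound. The second follows from the inequality of arithmetic and geometric means. ∎

### A.6 Proof of Theorem 3

Set $a=\min\{1,\alpha\}$ and

$$G^2=\frac\Delta{6\eta T},\qquad\tau=\Big\lceil\frac{a^{2/3}}{\eta L}\Big\rceil,\qquad\sigma_0=\frac{c_1a\sigma}\alpha,\qquad A=c_2a^{2/3}G.$$

Then $\sigma_0^2=6c_1^2a^2nG^2/(\eta L)$. As $T$ grows, $\tau$ has order $T^{1/2}$, while $G$ and $\ell$ have order $T^{-1/4}$. For large $T$ we thus have $t_{\rm mix}\le\tau\le T/16$ and $\rho\le\ell/8$.

Choose $\lfloor wn/2\rfloor\ge wn/4$ clients. Let $U$ be the union of their neighborhoods, so that $|U|\le n/2$. We check the conditions of Lemma 9 for each chosen client.

- We have $\sigma_0^2\tau/n\le6c_1^2G^2\tau^2$. Also $\sigma_0^2t_{\rm mix}\log(n\tau)=O(\log T)$, whereas $G^2\tau^2$ has order $\sqrt T$. So (b) holds for a small $c_1\le\frac12$.
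- Since ${\rm Cap}_\tau(i)\le n$ and $\tau\le2a^{2/3}/(\eta L)$, the left side of (c) is at most $c_2^2\sigma_0^2/(3c_1^2)$. Also $v\tau\ge a^{2/3}G$. So (a) and (c) hold for a small $c_2$.

Add a second, noiseless coordinate in which every loss has derivative $-G$, with the cut-off. The losses remain $L$-smooth, and their gradients are bounded by $\sqrt2G$. By (5), once $\eta LT\ge1$ we have $f(0)-\inf f\le6\eta G^2T=\Delta$.

For $t<T$, the second coordinate of every model equals $\eta Gt$. Hence $\|\nabla f(\bar x^t)\|^2\ge G^2$, which is the first inequality of the theorem. This coordinate is deterministic, so the given rule induces a rule for the first coordinate.

For $g\in[-G,0]$, let $\pi(g)=(g,-G)/\sqrt{g^2+G^2}$. The true unit direction is $\pi(f'(x_i^t))$. The angle of $\pi(g)$ ranges over an interval of length $\pi/4$, and its derivative has magnitude at least $1/(2G)$. Thus $\|\pi(g)-\pi(g')\|\ge|g-g'|/(3G)$.

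Let $h_i^t\in[-G,0]$ minimize $\|\hat h_i^t-\pi(h_i^t)\|$. The triangle inequality gives

$$|h_i^t-f'(x_i^t)|\le6G\,\|\hat h_i^t-\pi(f'(x_i^t))\|.$$

By Lemma 9, each chosen client has angular error at least $c_2a^{2/3}/48$ with probability at least $1/4$, in at least half of the rounds. Averaging over clients and rounds, and then fixing the signs, gives the second inequality. ∎

### A.7 The Benchmark with One Additional Vector

Assume the setting of Theorem 1. If $\eta L>1$, the estimate zero already has error at most $Dv$, so assume $\eta L\le1$. Pipelining partial sums up and down a breadth-first tree gives every client $\frac1n\sum_j\tilde g_j^s$ after a delay of $O(D)$ rounds. Each client averages the last $\tau$ values it has received.

For $|q|=1$ and $\lambda\ne1$, (3) gives $|1-q|\le(1+1/w)|1-\lambda q|$. So the causal filter from $\tilde g$ to $d/\eta$ has bounded gain. By Parseval's identity, the mean square of $d_j^t$ over clients and rounds is $O(\eta^2G^2)$. Hence $\bar g^t$ moves by $O(v)$ per round in root mean square.

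For large $T$, the error is therefore $O\big(v(D+\tau)+\sigma/\sqrt{n\tau}\big)$. Optimizing $\tau$ gives $O\big(Dv+(\sigma^2v/n)^{1/3}\big)$. ∎
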